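# Two Binomial Counts Suffice for Oracle-Concordance Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fidelity-Concordance Steering (FiCS) weights each of $K$ reward guides by the feasibility rate of its top-ranked $\alpha$-fraction among $b$ oracle queries. Its main theorem states that these rates concentrate around their population values. The original proof combines conditional concentration, two uniform convergence bounds, and a perturbation bound for a ratio. We give a proof whose only probabilistic ingredients are a binomial tail bound and a union bound. The key observation is that the numbers of feasible and infeasible samples above the *population* threshold bracket the empirical score on every sample. The argument proves the full theorem with smaller constants and no assumption on ties. With a sharper binomial tail, it gives the error bound $2\sqrt{\log(4K/\delta)/(\alpha b)}$, whose dependence on $\alpha b$ is optimal.

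---

When high-fidelity evaluations are scarce, a reward model is best judged on the candidates it would actually select. FiCS (Anonymous, 2026) applies this principle to protein design. Each guide in an ensemble ranks a small oracle-labeled set, and its weight depends on how many of its favorites are feasible. The statistical justification is a concentration theorem for these scores, stated in that paper as Theorem 3.1 and in full as Theorem G.1. Its other guarantees propagate this error bound to the steering score and the selected candidates.

The obstacle is that whether a sample is selected depends on all the other samples, so the score is not an average of independent terms. The original proof controls every possible selection threshold at once. We show that one deterministic threshold is enough, and that the error need not be split into parts.

This note contributes:

1. A short proof of the FiCS concentration theorem, with weaker assumptions and a smaller bound.
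2. An improvement of the factor $1/\alpha$ to the optimal $1/\sqrt{\alpha}$, by the same argument.
3. A direct proof of the accompanying stability guarantees, with linear rather than square-root dependence on the concordance error.

# 1. Background

**Setup and Notation.** Fix guides $\widehat f_1,\dots,\widehat f_K$ and a feasibility threshold $c$. Inputs $z_1,\dots,z_b$ are drawn independently from $P_{\rm conc}$, and the oracle $R_2$ supplies labels $Y_j=\mathbf 1\{R_2(z_j)\ge c\}$. Given the inputs, the labels are independent with means $g(z_j)$, where $g(z)=\mathbb P(R_2(z)\ge c\mid z)$.

For $\alpha\in(0,1)$, put $n_\alpha=\lfloor\alpha b\rfloor$, and let $T_k$ index the $n_\alpha$ inputs ranked highest by $\widehat f_k$. As in the original theorem, $\tau_k$ is a threshold with $\mathbb P(\widehat f_k(Z)\ge\tau_k)=\alpha$ for $Z\sim P_{\rm conc}$. The empirical and population concordance scores are

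$$
A_k=\frac1{n_\alpha}\sum_{j\in T_k}Y_j,\qquad A_k^*=\mathbb E\big[g(Z)\mid \widehat f_k(Z)\ge\tau_k\big].
$$

FiCS Theorem G.1 assumes in addition that $b\ge2/\alpha$ and that each $T_k$ is almost surely cut out by a score threshold. It concludes that, with probability at least $1-\delta$,

$$
\max_k|A_k-A_k^*|\le\sqrt{\frac{\log(4K/\delta)}{2n_\alpha}}+\frac2\alpha\left\{\sqrt{\frac{\log(8K/\delta)}{2b}}+\sqrt{\frac{32\log(32K(b+1)/\delta)}{b}}\right\}+\frac4{\alpha b}.\tag{1}
$$

## 1.1. Related Work

The score $A_k$ is known elsewhere as precision at the top, or positive predictive value. One line of work controls such statistics through uniform convergence. Clémençon and Vayatis (2007) use empirical processes indexed by thresholds. The proof of (1) is of this type: it treats oracle noise by Hoeffding's inequality, the empirical threshold by the Dvoretzky–Kiefer–Wolfowitz inequality, and a weighted threshold class by a Vapnik–Chervonenkis (VC) bound.

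A second line uses bounded differences. Vemuri and Srebro (2020, Theorem 2) obtain a bound of the same order as (1) for a fixed, continuously distributed score, simultaneously over all selection sizes. They apply McDiarmid's inequality around the estimator's mean and prove a separate lemma to control its bias.

The closest argument to ours is that of Kar, Narasimhan, and Jain (2015, Appendix D), who treat linear scoring rules. They replace the empirical threshold by the population threshold, charge the replacement to a discrepancy in counts, and bound the resulting errors by VC theory. For finitely many guides, Hoeffding's inequality could replace their VC step, leaving a sum of two estimated errors. The comparison with the population threshold, and the nesting of sets behind it, are therefore not new here. Our step is to count both labels at that threshold. This traps the statistic between two quantities that already concentrate at the target, so no threshold error or bias remains to be estimated.

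# 2. Two-Count Bracketing

For each guide, consider the samples above its population threshold, and count the feasible and infeasible ones:

$$
U_k=\{j:\widehat f_k(z_j)\ge\tau_k\},\qquad N_k^+=\sum_{j\in U_k}Y_j,\qquad N_k^-=\sum_{j\in U_k}(1-Y_j).
$$

These counts appear only in the analysis, so $\tau_k$ need not be known. The argument has two stages:

1. **Deterministic bracket:** one of $T_k$ and $U_k$ contains the other, which forces $n_\alpha A_k$ to lie between $N_k^+$ and $n_\alpha-N_k^-$.
2. **Binomial concentration:** both counts are binomial, and both ends of the bracket have mean $\alpha bA_k^*$, up to the rounding of $\alpha b$.

# 3. Theoretical Analysis

We begin with the concentration theorem. Appendix A contains its formal hypotheses and all proofs.

**Theorem 3.1** (Concentration from two counts)**.** *Suppose $\alpha b\ge1$, with ties in the rankings broken arbitrarily. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

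$$
\max_k|A_k-A_k^*|\le\frac1\alpha\sqrt{\frac{\log(4K/\delta)}{2b}}+\frac1{\alpha b}.\tag{2}
$$

This implies (1), because the first term in braces and the final term of (1) already contribute more than twice the right side of (2).

The bracket is deterministic, so it can be paired with any binomial tail bound. Using the fact that each count has mean at most $\alpha b$ improves the rate.

**Corollary 3.2** (Optimal dependence on the selected fraction)**.** *In the same setting, with probability at least $1-\delta$,*

$$
\max_k|A_k-A_k^*|\le2\sqrt{\frac{\log(4K/\delta)}{\alpha b}}.
$$

The last result carries either bound over to the steering score. For $\gamma,\lambda\ge0$, let $\hat S(x)$ be the mean of the values $\widehat f_k(x)$ minus $\lambda$ times their standard deviation, both under the weights $\mathrm{softmax}(\gamma A)$. Define $S^*(x)$ in the same way from $A^*$. A support penalty common to both scores cancels in their difference.

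**Theorem 3.3** (Linear score stability)**.** *Suppose $|\widehat f_k(x)|\le B$ for all $k$ and $x$. Whenever $\|A-A^*\|_\infty\le\varepsilon$,*

$$
\sup_x|\hat S(x)-S^*(x)|\le B\min\{2,\gamma\varepsilon\}+\lambda B\min\{1,\gamma\varepsilon\}.\tag{3}
$$

# 4. Discussion

Although the ranking makes the selection of samples dependent, two binomial counts per guide control the concordance score. The effective sample size is $\alpha b$, essentially the number of candidates each guide selects.

Two limitations of the original theorem remain. The inputs are modeled as independent, whereas the FiCS algorithm selects them from a finite pool. The bounds also need larger budgets than those in the FiCS experiments: at $b=60$, $\alpha=0.2$, $K=50$, and $\delta=0.05$, both of our concentration bounds exceed one, as does (1).

# A. Theoretical Results and Proofs

## A.1. Concentration of Oracle-Concordance Scores

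The proof uses one external result (Hoeffding, 1963, Theorem 1): if $N$ is binomial with $b$ trials and $t>0$, then

$$
\mathbb P(|N-\mathbb EN|>t)\le2e^{-2t^2/b}.\tag{4}
$$

**Theorem A.1** (Full statement of Theorem 3.1)**.** *Use the notation of Section 1, with fixed guides and arbitrary tie-breaking. Suppose that:*

*(A1) $\alpha\in(0,1)$ and $\alpha b\ge1$.*

*(A2) The inputs are independent draws from $P_{\rm conc}$, and given the inputs, the labels are independent with means $g(z_j)$.*

*(A3) The threshold $c$ is deterministic, or is independent of the inputs and oracle evaluations. In the latter case, $g$, $A_k^*$, and (A2) are understood conditionally on $c$.*

*Then, for every $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$.*

*Proof.* Condition on $c$ if it is random. Write $m=\alpha b$, $n=n_\alpha$, and $r=m-n\in[0,1)$.

*The bracket.* Every index in $U_k$ has a strictly higher score than every index outside it, so $U_k\subseteq T_k$ or $T_k\subseteq U_k$. In the first case, $T_k$ has at least $N_k^+$ feasible members and at least $N_k^-$ infeasible members, that is,

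$$
N_k^+\le nA_k\le n-N_k^-.
$$

In the second case, both inequalities reverse. Either way, $nA_k$ lies between $N_k^+$ and $n-N_k^-$.

*The counts.* By (A2), the pairs $(z_j,Y_j)$ are i.i.d. Hence $N_k^+$ and $N_k^-$ are each binomial with $b$ trials, with means $mA_k^*$ and $m(1-A_k^*)$. Suppose both are within $t$ of their means. Then $N_k^+$ and $n-N_k^-$ both lie in $[mA_k^*-t-r,\ mA_k^*+t]$, and therefore so does $nA_k$. Since $0\le mA_k-nA_k\le r$,

$$
|A_k-A_k^*|\le\frac{t+r}{m}.\tag{5}
$$

Take $t=\sqrt{b\log(4K/\delta)/2}$. By (4), each of the $2K$ counts is farther than $t$ from its mean with probability at most $\delta/(2K)$. A union bound shows that (5) holds for all $k$ with probability at least $1-\delta$, which gives (2). □

*Remark* A.2. FiCS Theorem 3.1 states the bound in the form

$$
\sqrt{\frac{\log(4K/\delta)}{2n_\alpha}}+\frac C\alpha\sqrt{\frac{\log(Kb/\delta)}{b}}
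$$

for an unspecified universal constant $C$. This follows from (2) with $C=2$, even without the first term. Indeed, (A1) forces $b\ge2$, so $\log(4K/\delta)\le2\log(Kb/\delta)$ and $b\log(Kb/\delta)\ge1$. Each term of (2) is thus at most $\alpha^{-1}\sqrt{\log(Kb/\delta)/b}$.

## A.2. Optimal Dependence on the Selected Fraction

Here we replace (4) by the Bernstein form of the binomial tail bound (Janson et al., 2000, Theorem 2.1): for binomial $N$ and $t>0$,

$$
\mathbb P(|N-\mathbb EN|>t)\le2\exp\left(-\frac{t^2}{2\,\mathbb EN+2t/3}\right).\tag{6}
$$

*Proof of Corollary 3.2.* Let $\ell=\log(4K/\delta)$. If $m\le4\ell$, the claimed bound is at least one and holds trivially. Otherwise, take $t=\frac85\sqrt{m\ell}\le\frac45m$. Each count $N$ has mean at most $m$, so

$$
\frac{t^2}{2\,\mathbb EN+2t/3}\ge\frac{64/25}{2+8/15}\,\ell\ge\ell.
$$

By (6) and a union bound, (5) holds for all $k$ with probability at least $1-4Ke^{-\ell}=1-\delta$. Finally, $\sqrt{m\ell}>2\ell>2\log4>\frac52$, so $r<\frac25\sqrt{m\ell}$ and $t+r\le2\sqrt{m\ell}$. □

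*Remark* A.3. The order $(\alpha b)^{-1/2}$ cannot be improved. Let $Z$ be uniform on $[0,1]$, with $\widehat f_1(z)=z$ and $g(z)=\mathbf 1\{z\ge1-\alpha/2\}$. Then $A_1^*=1/2$ and $n_\alpha A_1=\min\{N_1^+,n_\alpha\}$, where $N_1^+\sim\mathrm{Bin}(b,\alpha/2)$. For fixed $\alpha$ and $b\to\infty$, the minimum equals $N_1^+$ with probability tending to one, so an end of the bracket is attained. By the central limit theorem, $\sqrt{\alpha b}\,(A_1-A_1^*)$ converges in law to a centered normal with variance $(2-\alpha)/4\ge1/4$.

## A.3. Score and Selection Stability

We interpolate between $A^*$ and $A$, as FiCS Proposition G.3 does for the weights. We then apply the standard derivative formula for exponential families directly to the mean and standard deviation.

*Proof of Theorem 3.3.* Fix $x$, and put $F_k=\widehat f_k(x)$ and $d=A-A^*$. For $s\in[0,1]$, let $\mathbb E_s$ denote averaging over $k$ with weights $\mathrm{softmax}(\gamma(A^*+sd))$. Set $\mu_s=\mathbb E_sF$ and $\sigma_s^2=\mathbb E_s(F-\mu_s)^2\le B^2$.

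If all $F_k$ are equal, the two scores coincide. Otherwise $\sigma_s>0$ for every $s$, because all weights are positive. The $k$-th weight has logarithmic derivative $\gamma(d_k-\mathbb E_sd)$. Together with $\mathbb E_s(F-\mu_s)=0$, this gives

$$
\mu_s'=\gamma\,\mathbb E_s[(F-\mu_s)d],\qquad 2\sigma_s\sigma_s'=\gamma\,\mathbb E_s\big[(F-\mu_s)^2(d-\mathbb E_sd)\big].
$$

Since $|d_k|\le\varepsilon$, both $|\mu_s'|$ and $|\sigma_s'|$ are at most $\gamma\varepsilon\sigma_s\le\gamma\varepsilon B$. Each of $\mu_s$ and $\sigma_s$ therefore changes by at most $\gamma\varepsilon B$ over $[0,1]$. They also stay in $[-B,B]$ and $[0,B]$, respectively. Substituting these bounds into $\hat S(x)-S^*(x)=(\mu_1-\mu_0)-\lambda(\sigma_1-\sigma_0)$ proves (3). □

*Remark* A.4. With $\rho=\min\{2,2\gamma\varepsilon\}$, the right side of (3) is at most $B\rho+\lambda B\rho/2\le B\rho+\lambda B\sqrt{3\rho}$. This recovers FiCS Theorem 3.2 (Theorem G.4 in full). If the right side of (3) is less than half the gap between the $L$-th and $(L+1)$-st largest values of $S^*$ in a candidate pool, no pair of candidates on opposite sides of that gap can change order. The two scores then select the same top $L$ candidates, which recovers FiCS Theorem G.6.
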